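# A Converse to the Limit Superior Formula for Subdifferentials and Normal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-subdifferential of a uniform limit is known to lie in the limit superior of the G-subdifferentials of the approximating functions. We determine which multifunctions occur as this limit superior. For equi-Lipschitz nets in any Banach space, the known inclusion, boundedness and closedness must be supplemented by exactly one condition, of Darboux type. We then remove the Lipschitz bound. The limit is now any real lower semicontinuous function bounded from below by a negative quadratic form, and the epigraphs converge for the bounded Hausdorff distance. In finite dimension at least two, the condition is required exactly at the points near which the limit is Lipschitz. In infinite dimension it disappears. We also solve the corresponding problem for normal cones in all Banach spaces of dimension at least two. As an application we obtain a description of the Clarke subdifferential of a Lipschitz function.

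**Mathematics Subject Classification (2020):** 49J52, 49J53

**Key words:** G-subdifferential, normal cone, uniform convergence, bounded Hausdorff distance, Darboux property, Moreau–Yosida approximation

## 1. Introduction

In 1999, Jourani [13] extended to Banach spaces two finite dimensional stability results, one for gradients (Kruger–Mordukhovich and Ioffe, see [11]) and one for normal cones (Benoist [3]). The notation is explained in Section 2.

THEOREM 1.1 [13, Theorem 3.1 and Lemma 3.6]. *Let $f,f_j:X\to\mathbb R$ be lower semicontinuous. If $f_j\to f$ uniformly around $x$, or if $\operatorname{epi}f_j\to\operatorname{epi}f$, then*
$$\partial_Gf(x)\subset\Lambda(x):=\limsup_{j,\ u\to x,\ f_j(u)\to f(x)}\partial_Gf_j(u).\tag{1.1}$$

THEOREM 1.2 [13, Theorem 3.3]. *If the nonempty closed sets $C_j$ converge to the closed set $C$ and $x\in C$, then*
$$N_G(C,x)\subset\Lambda(x):=\limsup_{j,\ u\in C_j\to x}N_G(C_j,u).\tag{1.2}$$

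These inclusions are often strict. Related work treats weaker convergences [14, 17], a larger subdifferential with the same stability [19], and hypotheses that make the right side small: convexity and its extensions [1, 16], or definability [18]. Czarnecki and Rifford [7] showed that in finite dimension the Clarke subdifferential of a locally Lipschitz function is the limit of the gradients of suitable smooth approximations. Single functions with prescribed subdifferentials are constructed in [5, 8, 10].

We study the inverse question, which we have not found in the literature: *given $f$ or $C$, which multifunctions $\Lambda$ can appear in (1.1) or (1.2)?*

The answer involves a restriction that the inclusions do not show. Take $f=0$ on the plane and a triangle with vertices $0,a,b$. The set $[0,a]\cup\{b\}$ is never a value of $\Lambda$. On the other hand, $[0,a]\cup[0,b]\cup K$ is a possible value for every closed subset $K$ of the triangle. So $\Lambda(x)$ may be disconnected, but it cannot be cut off from $\partial_Gf(x)$ by the boundary of a convex set. This should be compared with the Darboux property of gradients [15].

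We show that this condition and its version for cones complete the description in finite dimension at least two, and for equi-Lipschitz nets in every Banach space. In infinite dimension, without a Lipschitz bound, Theorems 1.1 and 1.2 are exact: apart from closedness (and homogeneity for cones) there is no further restriction. The precise hypotheses are in Section 3. The approximating functions are allowed to be nonsmooth, and we do not treat the problem for smooth ones.

Two ideas are borrowed. Changing a function by taking its minimum with a small cone is a standard device in the Baire category approach to subdifferentials (see [5]). Unbounded weak-star convergent nets were used in [4] to produce subdifferentials with nonclosed graph.

## 2. Notations and Preliminaries

Let $X$ be a real Banach space and give $X^*$ the weak-star topology. The closed unit balls are $B_X$ and $B_{X^*}$, and $B(x,r)=x+rB_X$. We write $\mathcal F(X)$ for the family of nonzero finite dimensional subspaces, $p|_L$ for the restriction of $p\in X^*$ to $L$, and $L^\perp$ for the annihilator of $L$. When $\dim X<\infty$ we use a Euclidean norm and identify $X^*$ with $X$.

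We write $C_j\to C$ when, for every bounded set $Q$,
$$\operatorname{haus}_Q(C,C_j):=\inf\{\varepsilon>0: C\cap Q\subset C_j+\varepsilon B_X,\ C_j\cap Q\subset C+\varepsilon B_X\}\to0 .$$

For $f$ Lipschitz near $x$,
$$\partial_Gf(x)=\bigcap_{L\in\mathcal F(X)}\limsup_{u\to x}\partial^-f_{u+L}(u),$$
where $\partial^-f_{u+L}(u)$ consists of the $p\in X^*$ with $f(u+y)\ge f(u)+\langle p,y\rangle+o(\|y\|)$ for $y\in L$. The cone $N_G(C,x)$ is the weak-star closed cone generated by $\partial_Gd(\cdot,C)(x)$. For lower semicontinuous $f$, $p\in\partial_Gf(x)$ means $(p,-1)\in N_G(\operatorname{epi}f,(x,f(x)))$. See [12].

A *subjet* of $f$ is a triple $(u,f(u),q)$ with $q\in\partial_Gf(u)$. In (1.1), $p\in\Lambda(x)$ means that every neighborhood of $(x,f(x),p)$ in $X\times\mathbb R\times X^*$ contains a subjet of $f_j$ for cofinally many $j$. The limit in (1.2) is understood likewise. We call $\Lambda$ *$f$-closed* if $\{(x,f(x),p):p\in\Lambda(x)\}$ is closed in $\operatorname{gph}f\times X^*$. The multifunction in (1.1) is always $f$-closed. For continuous $f$ this means that its graph is closed.

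THEOREM 2.1 [6, 11, 12, 17]. *The following properties hold for lower semicontinuous functions and closed sets.*

*(i) $\partial_G$ is local, contains $0$ at local minima, and agrees with the convex subdifferential on convex functions. For the indicator function of $C$ it is $N_G(C,\cdot)$.*

*(ii) $\partial_G(f+g)\subset\partial_Gf+\partial_Gg$ if $g$ is locally Lipschitz.*

*(iii) If $f$ is locally Lipschitz, then $\partial_Gf$ has closed graph and nonempty weak-star compact values. The closed convex hull of $\partial_Gf(x)$ is the Clarke subdifferential $\partial_Cf(x)$, whose support function is the Clarke derivative $f^\circ(x;\cdot)$.*

*(iv) $\partial_G\min(f,g)\subset\partial_Gf\cup\partial_Gg$ for locally Lipschitz $f,g$. A G-normal to $C\cup D$ at $x$ is a G-normal at $x$ to one of these sets which contains $x$.*

*(v) If $f$ is locally Lipschitz and $L\in\mathcal F(X)$, the G-subdifferential at $0$ of $f(x+\cdot)|_L$ is contained in $\partial_Gf(x)|_L$.*

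*(vi) In finite dimension, $\partial_G$ and $N_G$ are the limiting subdifferential and the limiting normal cone. If $f$ is finite at $x$ but not Lipschitz near $x$, it has subjets $(v_k,f(v_k),q_k)$ with $(v_k,f(v_k))\to(x,f(x))$ and $\|q_k\|\to\infty$ [17, Theorem 9.13].*

Here (iv) follows from the definitions, and (v) follows from (ii) by penalizing the distance to $x+L$.

The next lemma is a routine use of Ekeland's principle [9], close to an argument in [13, Section 3].

LEMMA 2.2. *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and $k:X\to\mathbb R$. Suppose that $g=\inf_v\{f(v)+k(\cdot-v)\}$ is Lipschitz near $u$. Let $q\in\partial_Gg(u)$, $L\in\mathcal F(X)$ and $\varepsilon>0$. Then there are $u',v\in X$ and $p\in\partial_Gf(v)$ with*
$$\|u'-u\|<\varepsilon,\qquad f(v)+k(u'-v)<g(u)+\varepsilon,\qquad\|(p-q)|_L\|<\varepsilon .$$

*Proof.* Choose $u_1$ and $q_1\in\partial^-g_{u_1+L}(u_1)$ so that $\|u_1-u\|$, $|g(u_1)-g(u)|$ and $\|(q_1-q)|_L\|$ are less than $\varepsilon/3$, with $g$ Lipschitz near $u_1$. There are $M,s>0$ such that, with $N(y)=\frac\varepsilon3\|y\|+Md(y,L)$,
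$$g(u_1+y)\ge g(u_1)+\langle q_1,y\rangle-N(y)\qquad(\|y\|\le s).$$
Let $0<\eta<s$ and take $v_0$ with $f(v_0)+k(u_1-v_0)<g(u_1)+\eta^2$. Since $g(u_1+y)\le f(v_0+y)+k(u_1-v_0)$, the point $v_0$ is an $\eta^2$-minimizer on $B(v_0,s)$ of
$$\theta(v)=f(v)-\langle q_1,v-v_0\rangle+N(v-v_0).$$
Ekeland's principle gives $v\in B(v_0,\eta)$ with $\theta(v)\le\theta(v_0)$ at which $\theta+\eta\|\cdot-v\|$ has a local minimum. The sum rule gives $p\in\partial_Gf(v)$ with $\|(p-q_1)|_L\|\le\varepsilon/3+\eta$. Also $f(v)\le f(v_0)+\eta\|q_1\|$. Take $u'=u_1+v-v_0$ and $\eta$ small. □

Let $C^\tau=\{u:d(u,C)\le\tau\}$. Applying the lemma to the indicator of $C$ and $k=(\|\cdot\|-\tau)^+$, for which $g=d(\cdot,C^\tau)$, we get
$$N_G(C^\tau,u)\subset\operatorname{cl}^*\bigcup\{N_G(C,v):v\in C\cap B(u,2\tau)\}\qquad(u\in C^\tau).\tag{2.1}$$

Suppose now that $f$ is lower semicontinuous and *bounded from below by a negative quadratic form*, that is, $f\ge-c(\|\cdot\|^2+1)$ for some $c$. Its Moreau–Yosida approximation
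$$f^\lambda(u)=\inf_v\Big\{f(v)+\frac1{2\lambda}\|u-v\|^2\Big\}$$
is locally Lipschitz for small $\lambda$. As $\lambda\downarrow0$, we have $f^\lambda\uparrow f$ and $\operatorname{epi}f^\lambda\to\operatorname{epi}f$ (see [1, 2] or [13, Section 5]). The lower bound also gives, for every $R>0$,
$$\sup\Big\{\|u-v\|:\|u\|\le R,\ f(v)+\frac1{2\lambda}\|u-v\|^2\le R\Big\}\to0 .\tag{2.2}$$
Hence $f^\lambda\to f$ uniformly around each point near which $f$ is Lipschitz. The convergence is uniform on bounded sets if $f$ is uniformly continuous on bounded sets.

## 3. The Converse Theorems

DEFINITION. *Let $A\subset K$ be subsets of a finite dimensional affine space. We say that $K$ is attached to $A$ if every bounded open convex set which contains $A$, and whose boundary misses $K$, contains $K$.*

In particular, only the empty set is attached to the empty set.

We begin with equi-Lipschitz nets.

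THEOREM 3.1. *Let $f$ be Lipschitz on a Banach space $X$ and let $\Lambda:X\rightrightarrows X^*$. The following are equivalent.*

*(i) $\Lambda$ is the limit superior (1.1) for some equi-Lipschitz net converging uniformly to $f$.*

*(ii) $\Lambda$ has bounded range and closed graph, $\partial_Gf\subset\Lambda$, and $\Lambda(x)|_L$ is attached to $\partial_Gf(x)|_L$ for all $x\in X$ and $L\in\mathcal F(X)$.*

Without a common Lipschitz constant, the answer depends on the dimension.

THEOREM 3.2. *Let $\dim X\ge2$. Let $f:X\to\mathbb R$ be lower semicontinuous and bounded from below by a negative quadratic form, and let $\Lambda:X\rightrightarrows X^*$. The following are equivalent.*

*(i) $\Lambda$ is the limit superior (1.1) for some net of lower semicontinuous functions $f_j:X\to\mathbb R$ with $\operatorname{epi}f_j\to\operatorname{epi}f$.*

*(ii) $\Lambda$ is $f$-closed and $\partial_Gf\subset\Lambda$. If $\dim X<\infty$, then in addition $\Lambda(x)$ is attached to $\partial_Gf(x)$ at every $x$ near which $f$ is Lipschitz.*

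*The $f_j$ can be taken locally Lipschitz. If $f$ is uniformly continuous on bounded sets, they can be taken to converge uniformly on bounded sets.*

For example, in infinite dimension the constant multifunction $\{0,p\}$, with $p\ne0$, is the limit superior for a net converging to $0$ uniformly on bounded sets. In finite dimension this is impossible.

For sets we put $H_w=\{p\in X^*:\langle p,w\rangle=1\}$.

THEOREM 3.3. *Let $\dim X\ge2$, let $C\subset X$ be nonempty and closed, and let $\Lambda:C\rightrightarrows X^*$. The following are equivalent.*

*(i) $\Lambda$ is the limit superior (1.2) for some net of closed sets $C_j\to C$.*

*(ii) $\Lambda$ has closed graph, and $\Lambda(x)$ is a cone containing $N_G(C,x)$ for each $x\in C$. If $\dim X<\infty$, then in addition $\Lambda(x)\cap H_w$ is attached to $N_G(C,x)\cap H_w$ in $H_w$ whenever $w\neq0$ and $\langle p,w\rangle>0$ for all $p\in\Lambda(x)\setminus\{0\}$.*

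The last condition is void when the convex hull of $\Lambda(x)$ contains a line. For the upper half-plane, one cannot add the single ray $\mathbb R_+(1,-1)$ to the normal cone at the origin, but one can add it together with $\mathbb R_+(0,1)$. The reason is that approximating sets, unlike epigraphs, may have small holes.

In the nets that we construct, $\Lambda$ is the limit superior along every subnet. When $X$ is separable they can be replaced by sequences (Remark 7.2).

## 4. Proof of Necessity in Theorems 3.1 and 3.2

Closedness is clear, as is boundedness in Theorem 3.1, and the inclusion is Theorem 1.1. In Theorem 3.2 the remaining condition follows from the next result.

PROPOSITION 4.1. *Let $\dim X<\infty$, let $f$ be Lipschitz near $x$, and let the $f_j:X\to\mathbb R$ be lower semicontinuous. Suppose that $\operatorname{haus}_Q(\operatorname{epi}f,\operatorname{epi}f_j)\to0$ for some neighborhood $Q$ of $(x,f(x))$. Let $U\supset\partial_Gf(x)$ be a bounded open convex set whose boundary misses $\Lambda(x)$, and let $\sigma$ be its support function. Then there is $r>0$ such that eventually*
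$$f_j(y)-f_j(v)\le\sigma(y-v)\qquad\text{for all }y,v\in B(x,r).\tag{4.1}$$
*Moreover $f_j\to f$ uniformly on $B(x,r)$, and $\Lambda(x)\subset U$.*

*Proof.* Assume $x=0$ and $f(0)=0$. Let $c\ge1$ be both a bound for $U$ and a Lipschitz constant for $f$ near $0$. For some $\beta>0$ we have $\partial_Gf(v)+\beta B_X\subset U$ for all $v$ near $0$. By the mean value theorem, for small $r$,
$$f(y)-f(v)\le\sigma(y-v)-\beta\|y-v\|\qquad(y,v\in B(0,3r)).\tag{4.2}$$
Since $\operatorname{bd}U$ is compact and misses $\Lambda(0)$, there is $\varepsilon>0$ such that eventually
$$\partial_Gf_j(v)\cap\operatorname{bd}U=\emptyset\quad\text{whenever }\|v\|\le\varepsilon,\ |f_j(v)|\le\varepsilon .\tag{4.3}$$
Decrease $r$ so that $2cr<\varepsilon$ and $B(0,2r)\times[-3cr,3cr]\subset Q$. There are $\eta_j\to0$ such that eventually:

(a) $f_j\ge f-\eta_j$ on $B(0,2r)$;

(b) for each $y\in B(0,r)$ there is $y'\in B(y,\eta_j)$ with $f_j(y')\le f(y)+\eta_j$.

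For (b), approximate $(y,f(y))$ by a point of $\operatorname{epi}f_j$. For (a), if $f_j(v)\le f(v)$, approximate $(v,\max\{f_j(v),f(v)-r\})$ by a point of $\operatorname{epi}f$.

Fix $y\in B(0,r)$ and minimize $\theta(v)=f_j(v)+\sigma(y-v)$ over $B(0,2r)$. By (4.2), (a) and (b),
$$\theta(v)\ge f(y)+\beta\|y-v\|-\eta_j,\qquad\min\theta\le f(y)+(1+c)\eta_j .$$
So any minimizer $v$ satisfies $v-y\to0$ and $f_j(v)-f(y)\to0$, uniformly in $y$. Eventually $v$ is interior to $B(0,2r)$ and (4.3) applies to it.

The sum rule shows that $\partial_Gf_j(v)$ meets $\partial\sigma(y-v)$. If $v\ne y$, the latter set lies in $\operatorname{bd}U$, contrary to (4.3). Hence $v=y$, which gives (4.1) and the uniform convergence. By (4.1), $\Lambda(0)\subset\operatorname{cl}U$, and therefore $\Lambda(0)\subset U$. □

We turn to Theorem 3.1. Let $U\subset L^*$ be a bounded open convex set containing $\partial_Gf(x)|_L$, with support function $\sigma$, whose boundary misses $\Lambda(x)|_L$. Suppose that $p\in\Lambda(x)$ and $p|_L\notin U$. Then $p|_L\notin\operatorname{cl}U$, so $\langle p,w\rangle>\sigma(w)$ for some $w\in L$. By Theorem 2.1(iii), along a subnet there are $u_j\to x$ and $t_j\to0^+$ with
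$$f_j(u_j+t_jw)-f_j(u_j)>t_j\sigma(w).$$
The functions $f_j(u_j+\cdot)|_L$ converge uniformly to $f(x+\cdot)|_L$. By Theorem 2.1(v) and weak-star compactness, the limit superior of their subdifferentials at $0$ lies in $\Lambda(x)|_L$. Proposition 4.1 applies to them on $L$, and (4.1) contradicts the last inequality. □

## 5. A Local Construction

Let $A,V\subset X^*$. A *$V$-chain from $A$* is a finite sequence $p_1,\dots,p_m$ with
$$p_k\in\operatorname{co}(A\cup\{p_1,\dots,p_{k-1}\})+V\qquad(1\le k\le m).$$
When $V$ is the closed ball of radius $\delta$ we speak of a *$\delta$-chain*. A concatenation of chains from $A$ is again a chain from $A$.

LEMMA 5.1. *In a finite dimensional normed space, let $K$ be attached to a nonempty set $A$, and let $\delta>0$. Let $R$ be the set of terms of the $\delta$-chains from $A$ which lie in $K$. Then $R=K$ or $R$ is unbounded.*

*Proof.* We have $A\subset R$. By concatenation, $R$ contains every point of $K$ at distance less than $\delta$ from $\operatorname{co}R$. If $R$ is bounded, let $U$ be the open $\delta/2$-neighborhood of $\operatorname{co}R$. Then $K\cap\operatorname{cl}U\subset R\subset U$. So $\operatorname{bd}U$ misses $K$, whence $K\subset U$ and $K=R$. □

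Every chain can be inserted into the subdifferential by a small local change.

PROPOSITION 5.2. *Let $f$ be Lipschitz near $x$ with constant $\ell\ge1$. Let $L\in\mathcal F(X)$, $0<\delta\le1$ and*
$$V=\delta B_{X^*}+4\ell\,(B_{X^*}\cap L^\perp).$$
*Let $P$ be the set of terms of a $V$-chain $p_1,\dots,p_m$ from $\partial_Gf(x)$. For each $r>0$ there is $\eta>0$ with the following property. If $g$ is locally Lipschitz on $X$ and $|g-f|\le\eta$ on $B(x,2r)$, then there is a locally Lipschitz function $h$ such that:*

*(a) $g-r\le h\le g$, and $h=g$ near each point outside $B(x,r)$;*

*(b) for each $p\in P$, $h$ is affine with slope $p$ on a nonempty open subset of $B(x,r)$;*

*(c) for $u\in B(x,r)$,*
$$\partial_Gh(u)\subset\big[\partial_Gg(B(x,2r))\cup\partial_Gf(x)\cup P\big]+2V .$$

*Proof.* Assume $x=0$ and $f(0)=0$. Decreasing $r$, assume that $f$ is $\ell$-Lipschitz on $B(0,2r)$.

We use one operation repeatedly. If $\theta>g$ on the boundary of a closed ball, then *gluing $\theta$ to $g$* on that ball means replacing $g$ by $\min(g,\theta)$ there. This preserves the local Lipschitz property. By Theorem 2.1(iv), any new subgradient is a subgradient of $\theta$.

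Put $N(y)=\delta\|y\|+4\ell\,d(y,L)$, the support function of $V$. For a finite set $S\subset X^*$ put $\mu_S(y)=\min_{q\in S}\langle q,y\rangle$. Choose a nonempty finite set $S_0\subset\partial_Gf(0)$ from which $p_1,\dots,p_m$ is still a $V$-chain, and let $S_k=S_0\cup\{p_1,\dots,p_k\}$. The chain condition gives
$$\mu_{S_{k-1}}\le\mu_{S_k}+N\qquad(1\le k\le m).\tag{5.1}$$

*Step 1: bringing the slopes of $f$ to one point.* Let $W$ be a finite $\delta/(8\ell)$-net in the unit sphere of $L$. For $w\in W$,
$$\liminf_{u\to0,\ t\downarrow0}\frac{f(u+tw)-f(u)}t=-f^\circ(0;-w)\le\mu_{S_0}(w).$$
A Lipschitz function of one variable is the integral of its derivative. So there is a point $u_w$, with $\|u_w\|<\delta r/(12\ell)$, at which the derivative of $f$ in the direction $w$ exists and is less than $\mu_{S_0}(w)+\delta/4$. Fix $t\in(0,r/3)$ so small that
$$f(u_w+tw)-f(u_w)\le t\mu_{S_0}(w)+\delta t/4\quad(w\in W),\qquad\Big(\ell+2+\max_{q\in S_m}\|q\|\Big)t\le r/3 .$$
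Set $\eta=\delta t/4$. Given $g$ as in the statement, define
$$\tilde g(y)=\min_{w\in W}\,[g(y+u_w)-f(u_w)].$$
Then $|\tilde g(0)|\le\eta$, and $|\tilde g-g|<\delta r/3$ on $B(0,r)$.

Let $\|y\|=t$. Some $y'\in L$ satisfies $\|y'\|=t$ and $\|y-y'\|\le2d(y,L)$. Hence $\|y-tw\|\le2d(y,L)+\delta t/(8\ell)$ for some $w\in W$. Since $f$ and $\mu_{S_0}$ are $\ell$-Lipschitz,
$$\tilde g(y)\le\mu_{S_0}(y)+\frac{\delta t}4+2\ell\|y-tw\|+\eta\le\tilde g(0)+\mu_{S_0}(y)+N(y).\tag{5.2}$$

Glue $\tilde g+\delta(\|\cdot\|-r/3)^+-\delta r/3$ to $g$ on $B(0,r)$, and call the result $g_0$. Then $0\le g-g_0\le2r/3$, and $g_0=\tilde g-\delta r/3$ on $B(0,r/3)$. The new subgradients lie in $\partial_Gg(B(0,2r))+\delta B_{X^*}$.

*Step 2: following the chain.* Suppose that $g_k$ and $t_k$ satisfy
$$g_k(y)\le g_k(0)+\mu_{S_k}(y)+N(y)\qquad(\|y\|=t_k).\tag{5.3}$$
By (5.2) this holds for $k=0$ with $t_0=t$. Choose $0<\rho_k<\delta t_k/2$ and put
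$$\theta_k=g_k(0)+\mu_{S_k}+\max(2N,\rho_k)-2\rho_k .$$
On the sphere $\|y\|=t_k$ we have $\theta_k-g_k\ge N-2\rho_k>0$, whereas $\theta_k(0)=g_k(0)-\rho_k$. Glue $\theta_k$ to $g_k$ on $B(0,t_k)$ to obtain $g_{k+1}$. The new subgradients lie in $S_k+2V$.

Near $0$ we have $g_{k+1}=g_{k+1}(0)+\mu_{S_k}$. If $k<m$, then (5.1) gives (5.3) for $k+1$, with some $t_{k+1}\le t_k/2$.

*Step 3: exposing all the slopes.* Give $\operatorname{span}S_m$ an inner product $(\cdot\,,\cdot)$ with norm $|\cdot|$. In the last gluing, $k=m$, replace $\mu_{S_m}$ by
$$y\mapsto\min_{q\in S_m}\{\langle q,y\rangle+\varepsilon|q|^2\},$$
and call the result $h$. For small $\varepsilon>0$, $h$ equals this minimum plus a constant on a neighborhood of $0$ independent of $\varepsilon$.

For $p\in S_m$ choose $y_p\in X$ with $\langle q,y_p\rangle=-2(q,p)$ for all $q\in S_m$. At $\varepsilon y_p$ the term of index $q$ equals $\varepsilon(|q-p|^2-|p|^2)$, so the minimum is attained only at $q=p$. For small $\varepsilon$ this proves (b).

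Property (c) has been checked at each gluing. Steps 2 and 3 act inside $B(0,t)$. There $g_0\le g_0(0)+\ell t+2\eta$, and every glued function is at least $g_0(0)-\delta t-t\max_{S_m}\|q\|$. Thus $0\le g_0-h\le r/3$, and (a) follows. □

## 6. Proof of Sufficiency in Theorems 3.1 and 3.2

For a finite subset $F$ of the graph of $\Lambda$, write $F(x)=\{p:(x,p)\in F\}$. The points $x$ with $F(x)\ne\emptyset$ are called *marked*. Index sets are directed by inclusion and by the order of $\mathbb N$.

*Proof of Theorem 3.1.* Let $\ell\ge1$ be both a Lipschitz constant for $f$ and a bound for $\Lambda$. Fix $j=(F,L,n)$, with $L\in\mathcal F(X)$ and $n\in\mathbb N$. Take $\delta=1/n$ and $V$ as in Proposition 5.2.

If $\|q\|\le2\ell$ and $\|q|_L\|\le\delta$, then $q\in V$: subtract from $q$ a norm preserving extension of $q|_L$. So every $\delta$-chain in $\Lambda(x)|_L$ from $\partial_Gf(x)|_L$ becomes a $V$-chain from $\partial_Gf(x)$, whichever preimages in $\Lambda(x)$ we choose. By Lemma 5.1, for each marked $x$ there is a $V$-chain in $\Lambda(x)$ containing $F(x)$.

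Choose $r\le1/n$ so that the balls $B(x,2r)$ around the marked points are disjoint. Apply Proposition 5.2 with $g=f$ in each of them, and call the resulting function $f_j$. Then $|f_j-f|\le1/n$. By (c), all subgradients of $f_j$ have norm at most $11\ell$, so the net is equi-Lipschitz.

By (b), $F(x)\subset\partial_Gf_j(B(x,1/n))$. By (a) and (c), for each $q\in\partial_Gf_j(u)$ there are $u'\in B(u,3/n)$ and $p\in\Lambda(u')$ with $\|(q-p)|_L\|\le2/n$. Since the graph of $\Lambda$ is closed, the limit superior along every subnet is $\Lambda$. □

*Proof of Theorem 3.2. Step 1: the regions to be avoided.* Let $q\notin\Lambda(x)$. For $\gamma>0$ and $L\in\mathcal F(X)$ put
$$D^k=\{(v,s):\|v-x\|<k\gamma,\ s<f(x)+k\gamma\},\qquad O^k=D^k\times\{p:\|(p-q)|_L\|<k\gamma\}.$$
Since $\Lambda$ is $f$-closed and $f$ is lower semicontinuous, we can choose $\gamma$ and $L$ so that $O^4$ contains no $(v,f(v),p)$ with $p\in\Lambda(v)$.

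Let $\kappa$ be the density character of $X$. Each space $X\times\mathbb R\times nB_{X^*}$ has a base of cardinality at most $\kappa$. Hence at most $\kappa$ of the open sets $O^1$ suffice to cover all triples $(x,f(x),q)$ with $q\notin\Lambda(x)$. Index them by ordinals $\alpha<\kappa$, and denote their data by $q_\alpha,\gamma_\alpha,L_\alpha,D^k_\alpha,O^k_\alpha$.

If $\dim X<\infty$, put $\nu_\alpha(p)=\|p\|$. If $\dim X=\infty$, fewer than $\kappa$ vectors cannot span $X$. By transfinite induction we can then choose unit vectors
$$z_\alpha\notin\operatorname{span}\Big(\bigcup_{\beta\le\alpha}L_\beta\cup\{z_\beta:\beta<\alpha\}\Big),$$
and we put $\nu_\alpha(p)=|\langle p,z_\alpha\rangle|$. For every finite set $I$ of indices and every $R>0$ there is $a^*\in X^*$ with
$$\langle a^*,z_\alpha\rangle>R\,\|a^*|_{L_\alpha}\|\qquad(\alpha\in I).\tag{6.1}$$
To see this, go through $I$ in increasing order. At stage $\alpha$, add a large multiple of a functional which equals $1$ at $z_\alpha$ and vanishes on $L_\alpha$ and on the $L_\beta,z_\beta$ with $\beta\in I$, $\beta<\alpha$.

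*Step 2: the goal.* Fix $j=(F,I,n)$, with $I$ a finite set of indices. We construct a locally Lipschitz function $f_j$ such that:

(A) $|f_j-f^\lambda|\le1/n$ for some $\lambda\le1/n$;

(B) for each $(x,p)\in F$ there is $u\in B(x,1/n)$ with $|f_j(u)-f(x)|\le1/n$ and $p\in\partial_Gf_j(u)$;

(C) for $\alpha\in I$, no subjet $(u,f_j(u),p)$ with $\nu_\alpha(p)\le n$ lies in $O^1_\alpha$.

This proves the theorem. By Section 2, (A) gives the stated convergences. By (B), $\Lambda$ lies in the limit superior along every subnet. If $q\notin\Lambda(x)$, then $(x,f(x),q)$ lies in some $O^1_\alpha$. By (C), the subjets of $f_j$ eventually avoid its neighborhood $O^1_\alpha\cap\{\nu_\alpha<\nu_\alpha(q)+1\}$.

For all small $\lambda$,
$$\text{no subjet of }f^\lambda\text{ lies in }O^3_\alpha\qquad(\alpha\in I).\tag{6.2}$$
Otherwise Lemma 2.2 and (2.2) would give a subjet of $f$ in $O^4_\alpha$, contrary to $\partial_Gf\subset\Lambda$.

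Choose $\varepsilon>0$ so that $2\varepsilon\le1/n$, $2\varepsilon\le\gamma_\alpha$ for $\alpha\in I$, and the balls $B(x,\varepsilon)$ around the marked points are disjoint. Let $\delta=\varepsilon/2$. Take $L=X$ in finite dimension. Otherwise take $L\in\mathcal F(X)$ containing $L_\alpha$ and $z_\alpha$ for $\alpha\in I$.

For a marked point $x$ we use three terms.

- A point $v$ is *close* if $\|v-x\|<\varepsilon$ and $|f^\lambda(v)-f(x)|<\varepsilon$.
- An index $\alpha\in I$ is *active* if $(x,f(x))\in D^2_\alpha$.
- A functional $p$ is *safe* if, for each active $\alpha$, either $\|(p-q_\alpha)|_{L_\alpha}\|\ge2\gamma_\alpha$ or $\nu_\alpha(p)\ge n+1$.

By Step 1 and (6.2), if $p\in\Lambda(x)$, or if $p\in\partial_Gf^\lambda(v)$ with $v$ close, then
$$\|(p-q_\alpha)|_{L_\alpha}\|\ge3\gamma_\alpha\quad\text{for every active }\alpha .\tag{6.3}$$

*Step 3: safe chains.* We claim the following for all small $\lambda$. Proposition 5.2 can be applied with $g=f^\lambda$ to a chain of safe functionals containing $F(x)$, with $r\le\varepsilon$ and a ball $B(u_x,2r)$ consisting of close points.

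*Case 1: $\dim X=\infty$.* For small $\lambda$, the point $x$ is close. Take $u_x=x$, let $f^\lambda$ play the role of $f$, and fix $p_0\in\partial_Gf^\lambda(x)$. Choose $a^*$ as in (6.1), with
$$R\gamma_\alpha\ge n+1+\|p\|\qquad(\alpha\in I,\ p\in F(x)\cup\{p_0\}).$$
For these $p$, the ray $p+\mathbb R_+a^*$ is safe. Indeed, if $t\ge0$ and $\nu_\alpha(p+ta^*)<n+1$, then $t\langle a^*,z_\alpha\rangle<n+1+\|p\|$. Hence $t\|a^*|_{L_\alpha}\|\le\gamma_\alpha$, and (6.3) applies.

For large $T$, the segment $[p_0,p]+Ta^*$ is also safe, because $\nu_\alpha\ge n+1$ on it. Thus the polygonal path
$$p_0,\quad p_0+Ta^*,\quad p+Ta^*,\quad p$$
is safe. Subdividing these paths and concatenating gives the required $\delta$-chain.

In the remaining cases $2\le\dim X<\infty$. Let $R_0=\max\{n+1,\max_{p\in F(x)}\|p\|\}$. A safe chain which reaches a point $q$ with $\|q\|\ge R_0$ can be continued safely to every $p\in F(x)$. Move in small steps along the sphere of radius $\|q\|$, which is connected, and visit both ends of a chord through $p$. Then append $p$.

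*Case 2: $f$ is Lipschitz near $x$.* Lemma 5.1 and the preceding observation give a safe $\delta$-chain from $\partial_Gf(x)$ containing $F(x)$. It does not depend on $\lambda$. Take $u_x=x$, and take $r<\varepsilon/2$ so small that $f^\lambda\to f$ uniformly on $B(x,2r)$ and $|f-f(x)|<\varepsilon/2$ there. Proposition 5.2 supplies $\eta$. For small $\lambda$ we have $|f^\lambda-f|\le\min(\eta,\varepsilon/2)$ on this ball, as required.

*Case 3: $f$ is not Lipschitz near $x$.* By Theorem 2.1(vi), $f$ has a subjet $(v,f(v),q)$ with $\|v-x\|<\varepsilon$, $|f(v)-f(x)|<\varepsilon$ and $\|q\|>R_0$. Apply Theorem 1.1 along arbitrary sequences $\lambda\to0$. It shows that, for all small $\lambda$, $f^\lambda$ has a subgradient of norm greater than $R_0$ at some close point $u_x$. Start the chain from this subgradient, with $f^\lambda$ in the role of $f$.

*Step 4: conclusion.* Fix $\lambda\le1/n$ which satisfies (6.2) and works for all marked points. Make these finitely many disjoint modifications of $f^\lambda$ to obtain $f_j$. Properties (A) and (B) follow from (a) and (b).

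Outside the modified balls, (C) follows from (6.2). Let $u\in B(u_x,r)$ and $(u,f_j(u))\in D^1_\alpha$. Since $\|u-x\|<\varepsilon$ and $|f_j(u)-f(x)|<2\varepsilon$, the index $\alpha$ is active. By (c) and (6.3), every $p\in\partial_Gf_j(u)$ differs from a safe functional by an element of $2V$. Such an element has norm at most $\varepsilon$ on $L$. Hence $\|(p-q_\alpha)|_{L_\alpha}\|>\gamma_\alpha$ or $\nu_\alpha(p)>n$. This proves (C). □

## 7. Proof of Theorem 3.3

In finite dimension we reduce to epigraphs. Write $X=Y\times\mathbb R$ orthogonally.

LEMMA 7.1. *Let $2\le\dim X<\infty$ and $C_j\to C\ni0$. Suppose that every nonzero element of the limit superior $\Lambda(0)$ has negative last coordinate. Then there are $r>0$ and equi-Lipschitz functions $f,f_j$ on $Y$ such that, in $B(0,r)$, $C$ coincides with $\operatorname{epi}f$ and eventually $C_j$ coincides with $\operatorname{epi}f_j$.*

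*Proof.* By compactness of the unit sphere and Theorem 1.2, there are $c,r>0$ with the following property. Every G-normal $(p,a)$ at a point of $B(0,3r)$ to $C$, and eventually to $C_j$, satisfies $\|p\|\le-ca$.

Let $D$ be one of these sets, with $d(0,D)\le r$. Let $e=(y,s)$ with $s\ge c\|y\|$. If $u\in B(0,r)$ has a nearest point $v$ in $D$, then $v\in B(0,3r)$ and $u-v\in N_G(D,v)$. Thus $\langle u-v,e\rangle\le0$, and the upper Dini derivative of $d(\cdot,D)^2$ at $u$ in the direction $e$ is nonpositive. So $d(\cdot,D)$ is nonincreasing along segments of direction $e$ in $B(0,r)$. It follows that $D$ coincides in $B(0,r)$ with the epigraph of the $c$-Lipschitz function
$$y\mapsto\min\{s+c\|y-y'\|:(y',s)\in D\cap B(0,r)\}.\qquad\square$$

*Necessity.* Only the attachment condition needs proof. We may take $x=0$ and $w=(0,-1)$, so that $H_w=Y\times\{-1\}$. Apply Lemma 7.1.

If $f(0)<0$, then eventually the $C_j$ contain a fixed neighborhood of $0$, so $\Lambda(0)\cap H_w$ is empty. If $f(0)=0$, the sections of $N_G(C,0)$ and $\Lambda(0)$ by $H_w$ are $\partial_Gf(0)$ and the limit superior (1.1) for $(f_j)$. Proposition 4.1 then gives the conclusion.

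*Sufficiency in finite dimension.* Fix $j=(F,n)$, where $F$ is a finite set of pairs $(x,p)$ with $p\in\Lambda(x)$ and $\|p\|=1$. It is enough to find a closed set $C_j$, within Hausdorff distance $1/n$ of $C$, such that:

- each $p\in F(x)$ is normal to $C_j$ at a point of $B(x,1/n)$;
- each unit normal to $C_j$ at $u$ is within $1/n$ of $\Lambda(v)$ for some $v\in C\cap B(u,1/n)$.

We make three arbitrarily small changes to $C$.

First consider the marked points $x$ for which a vector $w$ as in (ii) exists. Since $\Lambda(x)\neq\{0\}$, condition (ii) gives $N_G(C,x)\ne\{0\}$, so $x$ is a boundary point. Choose coordinates with $x=0$ and $w=(0,-1)$. Lemma 7.1, applied to the constant net, represents $C$ near $x$ as the epigraph of a Lipschitz function $f$ with $f(0)=0$.

The compact set $K=\{p:(p,-1)\in\Lambda(x)\}$ is attached to $\partial_Gf(0)$. Apply Lemma 5.1, and then Proposition 5.2 with $L=Y$, $g=f$ and small $\delta,r$. Replace $\operatorname{epi}f$ by $\operatorname{epi}h$ near $x$. Doing this at all such points gives a set $C'\supset C$ with a flat face of outer normal $p$ near $x$ for each $p\in F(x)$. By (c), its unit normals are within $4\delta$ of values of $\Lambda$ at nearby points.

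Next replace $C'$ by $(C')^\tau$ with $\tau$ small. The flat faces persist after a translation by $\tau p$, and (2.1) controls all the normals.

Finally let $x$ be any other marked point. Then $0$ is in the convex hull of the unit vectors of $\Lambda(x)$. So, for every $y\neq0$, there is a unit vector $q$ within $\delta$ of $\Lambda(x)$ with $\langle q,y\rangle<0$. By compactness, a finite set $S\supset F(x)$ of such unit vectors serves for all $y\ne0$. The open polyhedron
$$H=\{x+y:\langle q,y\rangle>-\rho\text{ for all }q\in S\}$$
is therefore bounded, and it lies in $B(x,\tau/2)$ for small $\rho>0$. Remove it from $(C')^\tau$.

The complement of $H$ is a finite union of half-spaces. By Theorem 2.1(iv), the new unit normals belong to $S$. Each $q\in S$ occurs, at the point $x-\rho q$. The resulting set $C_j$ has the required properties.

*Sufficiency in infinite dimension.* Repeat Step 1 of Section 6 for the pairs $(x,q)$ with $x\in C$ and $q\notin\Lambda(x)$, omitting the real coordinate. Since $0\in\Lambda(x)$, we have
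$$\|q_\alpha|_{L_\alpha}\|\ge4\gamma_\alpha .\tag{7.1}$$
Fix $j=(F,I,n)$, where the pairs $(x,p)\in F$ have $p\ne0$. As in Step 2, it suffices to find a closed set $C_j$, within Hausdorff distance $1/n$ of $C$, such that:

- each $p\in F(x)$ is a G-normal to $C_j$ at a point of $B(x,1/n)$;
- for $\alpha\in I$, no pair $(u,q)$ with $q\in N_G(C_j,u)$ and $\nu_\alpha(q)\le n$ lies in $O^1_\alpha$.

Take $\tau>0$ with $2\tau\le1/n$ and $2\tau\le\gamma_\alpha$ for $\alpha\in I$. By (2.1), $C^\tau$ satisfies the second requirement. Choose $a^*$ as in (6.1), with $R\gamma_\alpha>n$ for $\alpha\in I$. Then choose $\eta>0$ so small that
$$\langle a^*,e\rangle\ge\eta\|e\|\qquad\text{for all }e=z_\alpha+Ry,\ y\in L_\alpha\cap B_X,\ \alpha\in I .\tag{7.2}$$
For the pairs $(x,p)\in F$ choose distinct points $u\in B(x,\tau/2)$, and remove from $C^\tau$ the open sets
$$u+\{y:\langle p,y\rangle>0,\ |\langle a^*,y\rangle|+\eta\|y\|<\rho\}.$$
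For small $\rho>0$ these holes lie in small disjoint balls interior to the corresponding $B(x,\tau)$. Call the result $C_j$. Near $u$ it is a half-space with outer normal $p$, which gives the first requirement.

Near a hole, $C_j-u$ is the union of $\{y:\langle p,y\rangle\le0\}$ and the two sets
$$E_\pm=\{y:\pm\langle a^*,y\rangle+\eta\|y\|\ge\rho\}.$$
Normals to the half-space belong to $\Lambda(x)$ and occur at points of $B(x,\tau)$, so they avoid $O^1_\alpha$.

The set $E_\pm$ is stable under addition of $\pm te$, for $t\ge0$ and $e$ as in (7.2). By Theorem 2.1(iii), each of its G-normals $q$ satisfies $\pm\langle q,e\rangle\le0$. Hence $R\|q|_{L_\alpha}\|\le\nu_\alpha(q)$. If $\nu_\alpha(q)\le n$, then $\|q|_{L_\alpha}\|<\gamma_\alpha$, and (7.1) excludes $q$ from $O^1_\alpha$. Theorem 2.1(iv) now gives the second requirement. □

REMARK 7.2. Let $X$ be separable. Then $X\times\mathbb R\times X^*$ is a countable union of separable metrizable spaces. So the pairs in $F$ may be taken from a countable set for which the triples $(x,f(x),p)$, or the pairs themselves in Theorem 3.3, are dense among all such. The family $(O_\alpha)$ is countable. In Theorem 3.1, by boundedness, $L$ may run through an increasing sequence with dense union. All the index sets then have cofinal sequences, so sequences suffice in the three theorems.

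## 8. An Application to the Clarke Subdifferential

The Clarke subdifferential consists of the functionals that can be added to the G-subdifferential without adding any others.

THEOREM 8.1. *Let $f$ be Lipschitz on a Banach space $X$.*

*(i) Every multifunction with closed graph lying between $\partial_Gf$ and $\partial_Cf$ is the limit superior (1.1) for an equi-Lipschitz net converging uniformly to $f$.*

*(ii) Given $x\in X$ and $p\in X^*$, there is such a net with $\Lambda(x)=\partial_Gf(x)\cup\{p\}$ if and only if $p\in\partial_Cf(x)$.*

*Proof.* For $L\in\mathcal F(X)$ we have $\partial_Cf(x)|_L=\operatorname{co}(\partial_Gf(x)|_L)$. So every set between these two restrictions is attached to $\partial_Gf(x)|_L$, and Theorem 3.1 gives (i). Adding the single point $(x,p)$ to the graph of $\partial_Gf$ gives the "if" part of (ii).

If $p\notin\partial_Cf(x)$, choose $w$ with $\langle p,w\rangle>f^\circ(x;w)$ and let $L=\mathbb Rw$. Some bounded open interval contains $\partial_Gf(x)|_L$ and excludes $p|_L$ from its closure. Thus the attachment condition fails. □

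In finite dimension, an excess over the Clarke subdifferential cannot be small, whatever the approximating functions.

THEOREM 8.2. *Let $\dim X<\infty$. Let $f,f_j:X\to\mathbb R$ be lower semicontinuous with $\operatorname{epi}f_j\to\operatorname{epi}f$, and let $f$ be Lipschitz near $x$. Then the one-dimensional Hausdorff measure satisfies*
$$\mathcal H^1\big(\Lambda(x)\setminus\partial_Cf(x)\big)\ge\sup_{p\in\Lambda(x)}d(p,\partial_Cf(x)).$$
*If the left side is zero, then on some neighborhood of $x$ the $f_j$ are eventually equi-Lipschitz and converge uniformly to $f$. If in addition $f$ is convex or continuously differentiable, then (1.1) is an equality at $x$.*

*Proof.* Suppose that the 1-Lipschitz function $d(\cdot,\partial_Cf(x))$ omits a value $a>0$ on $\Lambda(x)$. Proposition 4.1 applies to $U=\{p:d(p,\partial_Cf(x))<a\}$ and shows that all its values on $\Lambda(x)$ are less than $a$. These values therefore form an interval containing $0$, which gives the estimate.

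If the left side is zero, every $a>0$ is omitted, and Proposition 4.1 gives the second assertion. The last one follows from $\Lambda(x)\subset\partial_Cf(x)=\partial_Gf(x)$. □
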